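\documentclass[DIV=14,letterpaper]{scrartcl}
\usepackage{amsmath,amssymb,amsthm}
\newcommand{\uD}{\mathbb{D}}
\newcommand{\Th}{\mathcal{T}_h}
\newcommand{\ud}{\mathrm{d}}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{exam}{Example}[section]

\title{A Necessary and Sufficient Mesh Condition for Linear Element Approximation in $W^{1,\infty}$ on Convex Polygons, with Applications to the Finite Volume Element Method}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Continuous linear elements are studied on arbitrary conforming triangulations of a convex polygon. The dual radius $R_h$ of a mesh is defined as the smallest number for which there is an orthogonal dual mesh, possibly self-overlapping, whose vertices lie within $R_h$ of all points of their triangles. It is shown that every $u\in W^{2,p}$, $1\le p\le\infty$, can be approximated with gradient error at most $CR_h|u|_{2,p}$. The constant depends only on the polygon, and zero boundary values are preserved. For $p=\infty$, with no boundary condition imposed, the bound is attained up to the constant on every mesh. Thus $R_h\to0$ is necessary and sufficient for approximation of all smooth functions in $W^{1,\infty}$, and also for approximation in the energy norm uniformly over normalized diffusion coefficients. For one fixed coefficient it is sufficient but not necessary. For the finite volume element method with an element-averaged Lipschitz diffusion matrix, error and eigenvalue estimates follow without angle conditions. When $R_h$ is small, a lower bound on the condition number under every diagonal scaling follows too. The approximation theorem is shown to fail in three dimensions.
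\end{abstract}

\noindent\textbf{Abbreviated title.} Linear Elements with General Triangular Meshes

\section{Introduction}

The linear finite volume element method (FVEM) and the linear finite element method (FEM) use the same trial space, and both are often applied on meshes with strongly distorted elements. Upper bounds on their condition numbers for general simplicial meshes are given by Kamenski, Huang, and Xu \cite{KHX} for FEM and by Wang, Huang, and Li \cite{WHL} for FVEM. The latter work explains the similar behavior of the two methods by the expectation that, on a fine mesh, both are close to the differential operator.

Small elements are not enough for this. The trial space must contain good approximations of smooth functions. The same property is what one needs to show that the bounds of \cite{KHX,WHL} are attained on a given mesh, since it supplies test functions of small energy. There are two difficulties in deciding which meshes have it. First, the Lagrange interpolant can be arbitrarily bad while the best approximation is good. Second, a flat triangle acts as a linear constraint on three nodal values. Correcting one value disturbs the neighboring constraints, and the corrections can spread through the mesh.

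Much work has been devoted to the question. The minimum angle condition of Zl\'amal \cite{Zl} is weakened to the maximum angle condition by Babu\v{s}ka and Aziz \cite{BA} and Jamet \cite{Ja}, and further to the circumradius condition; see Kobayashi and Tsuchiya \cite{KT}. These conditions control the interpolant. Hannukainen, Korotov, and K\v{r}\'{\i}\v{z}ek \cite{HKK} observe that a refinement of a good mesh is good however flat its elements are. Oswald \cite{Os} proves sharp lower bounds for the Babu\v{s}ka--Aziz meshes. Ku\v{c}era \cite{Ku}, whose work is the closest to ours, obtains a necessary condition for $H^1$ convergence from bands of flat triangles. He also obtains sufficient conditions that admit suitably separated flat triangles, chains, and clusters. Isolated degenerate elements are treated further in \cite{DLL,QLMKR}. To our knowledge, no geometric condition has been shown to be both necessary and sufficient for gradient approximation on general triangulations in any $L^p$ norm.

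The objective of this paper is to give such a condition for $p=\infty$. It comes from the dual meshes of finite volume methods. Choose a point $c_K$ for every triangle $K$ so that the segment joining the points of two adjacent triangles is perpendicular to their common edge. Let $R_h$ be the least possible value of $\max_K\max_{x\in K}|c_K-x|$. For every triangulation of a convex polygon $\Omega$ we prove
\[
R_h\;\le\;\sup_{|u|_{2,\infty}\le1}\ \min_{w}\ |u-w|_{1,\infty}\;\le\;C(\Omega)\,R_h ,
\]
where $w$ runs over the continuous piecewise linear functions. The lower bound is elementary, because $R_h$ is the best approximation error of $|x|^2/2$. The upper bound is the main result. It says that a planar mesh which approximates this one quadratic approximates every smooth function at the same rate. The upper bound holds in every $W^{1,p}$, also with zero boundary values. The same two-sided estimate holds for the energy error maximized over normalized diffusion coefficients. We do not characterize $H^1$ convergence for a single fixed coefficient, for which $R_h\to0$ is only sufficient.

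The approximant is obtained from discrete obstacle problems. Several ingredients are borrowed. The relation between orthogonal duals and piecewise linear functions is due to Maxwell \cite{Ma}; such duals are studied in \cite{Gl} and optimized in \cite{MMGD}. Testing with one quadratic is the idea of Korovkin's theorem \cite{Ko}. Convex combination equations on planar meshes go back to Tutte \cite{Tu} and Floater \cite{Fl}. Bounding the slope of a saddle surface through its plane sections is the method of Rad\'o \cite{Ra} and von Neumann \cite{vN}. Their bound uses boundary data, and saddle surfaces have no interior gradient bound in general. The new step is to obtain one by adding an artificial oscillation, which is subtracted at the end.

The paper is organized as follows. FVEM and the dual radius are described in \S\ref{sec:form}. The approximation theorems are proved in \S\ref{sec:approx} and applied to convergence and conditioning in \S\ref{sec:cond}. Examples are given in \S\ref{sec:ex} and conclusions in \S\ref{sec:concl}. A property of the oscillation is verified in Appendix~A.

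\section{Linear finite volume element formulation and dual meshes}
\label{sec:form}

Let $\Omega\subset\mathbb{R}^2$ be a bounded open convex polygon. We speak of the \emph{corners} and \emph{sides} of $\Omega$, so that every corner has an angle less than $\pi$. Consider
\begin{equation}\label{bvp}
-\nabla\cdot(\uD\nabla u)=f\quad\text{in }\Omega,\qquad u=0\quad\text{on }\partial\Omega,
\end{equation}
where $\uD(x)$ is symmetric with eigenvalues in $[\underline d,\overline d]\subset(0,\infty)$. We write $\|u\|_{0,p}$, $|u|_{1,p}$, and $|u|_{2,p}$ for the $L^p$ norms of $u$, of the length of $\nabla u$, and of the spectral norm of $\nabla^2u$. The domain is added as a subscript when it is not $\Omega$.

Let $\Th$ be any conforming triangulation of $\Omega$, with vertices $P_i$, basis functions $\phi_i$, and largest element diameter $h$. Denote by $S^h$ the space of continuous piecewise linear functions, and let $U^h=S^h\cap H^1_0(\Omega)$. Let $K_{P_i}^*$ be the barycentric dual element of $P_i$, and let $\Pi_h^*v$ equal $v(P_i)$ on $K_{P_i}^*$. Let $\uD_0$ equal the average $\uD_K$ of $\uD$ on each element $K$. The FVEM considered here is to find $u^h\in U^h$ such that
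\begin{equation}\label{fvem}
-\int_{\partial K_{P_i}^*}(\uD_0\nabla u^h)\cdot\mathbf n\,\ud s=\int_{K_{P_i}^*}f\,\ud x
\quad\text{for all interior vertices }P_i .
\end{equation}
Its stiffness matrix $A_{FV}=(a_{ij})$ and mass matrix $M$ have the entries
\[
a_{ij}=a(\phi_j,\phi_i),\qquad M_{ij}=(\phi_j,\Pi_h^*\phi_i),
\qquad\text{where }a(u,v)=\int_\Omega\uD\nabla u\cdot\nabla v\,\ud x ,
\]
and both are symmetric and positive definite \cite[\S2 and \S4]{WHL}. For $v\in S^h$ and $K$ of any shape,
\begin{equation}\label{orth}
\int_K(v-\Pi_h^*v)\,\ud x=0,\qquad |v-\Pi_h^*v|\le h|\nabla v|\quad\text{on }K .
\end{equation}

To measure the mesh we use a second kind of dual. An \emph{orthogonal dual} of $\Th$ is a family of points $c_K\in\mathbb R^2$, $K\in\Th$, such that
\[
(c_K-c_{K'})\cdot(P_i-P_j)=0\quad\text{whenever $K$ and $K'$ share the edge }P_iP_j .
\]
The points may coincide or lie outside their triangles, and the dual cells may overlap. The \emph{dual radius} is
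\[
R_h=\min_{\{c_K\}}\ \max_{K\in\Th}\ \max_{x\in K}|c_K-x| ,
\]
where the minimum is taken over all orthogonal duals. Throughout, $q(x)=|x|^2/2$.

\begin{lem}\label{lem:dual}
The orthogonal duals are exactly the families $c_K=\nabla v|_K$ with $v\in S^h$. Hence
\begin{equation}\label{Rq}
R_h=\min_{v\in S^h}|q-v|_{1,\infty}.
\end{equation}
Moreover, $R_h\ge h/2$, $R_h$ is at most the largest circumradius of the elements, and $R_h$ does not increase under refinement.
\end{lem}

\begin{proof}
Orthogonality says that the piecewise constant field $c_K$ has continuous tangential components. This holds if and only if it is curl free, that is, a gradient on the convex domain $\Omega$. Since $\nabla q=x$, we get (\ref{Rq}), and the minimum is attained because $S^h$ has finite dimension. Each element lies in a disk of radius $R_h$, the circumcenters form an orthogonal dual, and refinement enlarges $S^h$.
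\end{proof}

Writing $v(P_j)=(|P_j|^2-\gamma_j)/2$, one finds that $c_K$ is the point at which $|c_K-P_j|^2-\gamma_j$ is the same for the three vertices of $K$. Thus $c_K$ is a weighted circumcenter, and $R_h$ is found by convex minimization over one weight $\gamma_j$ per vertex.

\section{Approximation with general meshes}
\label{sec:approx}

In this section we show that $R_h$ controls the approximation of every function in $W^{2,p}$. We first prove a gradient bound that involves no mesh. We then construct functions in $S^h$ to which it applies.

\subsection{An interior gradient bound}

Fix
\[
\theta(x)=10\cos(x_1/1000)+20\cos(x_2/1000),\qquad L=2\cdot10^5 .
\]
Then $|\theta|\le30$ and $|\nabla\theta|\le1/40$. By Appendix~A, for each choice $\vartheta=\pm\theta$, every segment of length $L$ contains points $Y_1,Y_2,Y_3$, in this order, with
\begin{equation}\label{osc}
\vartheta(Y_2)\ge\max\{\vartheta(Y_1),\vartheta(Y_3)\}+13 .
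\end{equation}

\begin{lem}\label{lem:saddle}
Let $B$ be the closed disk with center $o$ and radius $L+2$, and let $\Lambda\ge68$. Let $z\in C(B)$ be affine near $o$ and satisfy $|z-\theta|\le4$. Assume that $z-\ell$ has no strict local extremum in the interior of $B$ for any affine $\ell$ with $|\nabla\ell|>\Lambda$. Then $|\nabla z(o)|\le136\Lambda$.
\end{lem}

\begin{proof}
Put $\sigma=136\Lambda$ and note that $|z|\le34$.

\emph{Step 1: a maximum principle.} If $E\subset B$ is compact and $|\nabla\ell|>\Lambda$, then the maximizers of $z-\ell$ on $E$ cannot all be interior points of $E$. Otherwise, for small $\varepsilon>0$, the function $z-\ell+\varepsilon|x|^2$ has an interior maximizer $x_*$. Then $z-\ell+2\varepsilon x_*\cdot x$ has a strict local maximum at $x_*$, contrary to the assumption.

\emph{Step 2: there are no thin components.} Let $\ell$ be affine with $\ell(o)=z(o)$ and $|\nabla\ell|\ge\sigma$. Let $G$ be a component of $\{x\in B: z>\ell\}$ that contains a point within distance $1$ of $o$. We claim that $G$ meets $\{\ell<-34\}$.

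Suppose it does not. Choose Cartesian coordinates $(t,y)$ centered at $o$ so that $\ell=z(o)+\sigma'y$ with $\sigma'\ge\sigma$. On $G$ we have $|\ell|\le34$, and hence
\[
|y|\le\delta:=68/\sigma=1/(2\Lambda).
\]
By Step~1 with $E=\overline G$, the set $G$ reaches $\partial B$. After a reflection in $t$, it therefore contains a polygonal path from $\{t\le1\}$ to $\{t\ge L+1\}$. Choose $1\le t_1<t_2<t_3\le L+1$ such that the points $Y_k=(t_k,0)$ satisfy (\ref{osc}) with $\vartheta=\theta$. Some subpath $\Gamma\subset G$ joins the left and right sides of the rectangle $Q=[t_1,t_3]\times[-1,1]$ within $Q$.

Let $W$ be the component of $Q\setminus\Gamma$ that contains the top side. Since $\Gamma$ separates the top from the bottom, $y\ge-\delta$ on $W$. The set $O=W\cup(G\cap Q)$ is relatively open in $Q$. Consider on $\overline O$ the function
\[
g=z-2\Lambda y=(z-\ell)+z(o)+(\sigma'-2\Lambda)y .
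\]
Let $X\in\overline O\setminus O$. As $\overline W\subset W\cup\Gamma\subset O$, we have $X\in\overline G\setminus G$, and so $z(X)=\ell(X)$. As $X\notin W$, the vertical segment from $X$ to the top of $Q$ meets $\Gamma$. Both $z-\ell$ and $y$ are larger at the meeting point than at $X$. Hence $X$ does not maximize $g$.

At a point of $\Gamma$ with $t=t_2$ we have $g\ge\theta(Y_2)-6$. At points of $\overline O$ with $t=t_k$, $k=1,3$, we have $g\le\theta(Y_k)+6\le\theta(Y_2)-7$. On the top side $g\le34-2\Lambda<-36\le\theta(Y_2)-6$, and $\overline O$ does not meet the bottom side. Thus all maximizers of $g$ lie in $O\setminus\partial Q$, which is open in the plane. This contradicts Step~1 and proves the claim.

The same argument for $-z$ and $-\theta$ shows that a component of $\{z<\ell\}$ with a point within distance $1$ of $o$ meets $\{\ell>34\}$.

\emph{Step 3: rotating the plane.} Suppose $|\nabla z(o)|>\sigma$. Take coordinates $(t,y)$ centered at $o$, with the $y$-axis in the direction of $\nabla z(o)$, and define
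\[
\ell_\tau=z(o)+\sigma y+\tau t\quad(\tau\in\mathbb R),\qquad
X^\pm=(0,\pm\varepsilon),\qquad N^\pm=(0,\pm(L+2)).
\]
For a small fixed $\varepsilon>0$ and all $\tau$, the function $z-\ell_\tau$ is positive at $X^+$ and negative at $X^-$. The convex set $B\cap\{\ell_\tau<-34\}$ contains $N^-$ and lies in $\{z>\ell_\tau\}$. By Step~2 there is a path $\alpha$ from $X^+$ to $N^-$ in $B\cap\{z>\ell_\tau\}$. Likewise there is a path $\beta$ from $X^-$ to $N^+$ in $B\cap\{z<\ell_\tau\}$.

The paths are disjoint, so $(r,r')\mapsto\alpha(r)-\beta(r')$ has a continuous argument on the parameter square. Comparing the two routes between opposite corners of the square gives
\[
\Delta\arg(\alpha-X^-)+\Delta\arg(N^--\beta)=\Delta\arg(X^+-\beta)+\Delta\arg(\alpha-N^+).
\]
The vectors $N^--\beta$ and $\alpha-N^+$ stay in the open lower half plane and point straight down at both ends. Their changes of argument are therefore zero. Hence $n(\tau):=\Delta\arg(\alpha-X^-)$ equals $\Delta\arg(X^+-\beta)$ and does not depend on the choice of $\alpha$.

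A path $\alpha$ admissible for $\tau$ is admissible for all nearby values. Thus $n$ is locally constant, and so constant on $\mathbb R$. For large positive $\tau$, however, we can take for $\alpha$ the half circle with diameter $X^+N^-$ in $\{t\le0\}$, which gives $n=\pi$. For large negative $\tau$ the other half circle gives $n=-\pi$. This is a contradiction.
\end{proof}

The oscillation cannot be omitted. A small steep step depending only on $y$ has no strict local extremum after any affine function is subtracted.

\subsection{A discrete obstacle problem}

In this subsection we assume that
\begin{equation}\label{norm}
R_h=1,\quad\text{all sides have length at least }1,\quad\text{nonadjacent sides are more than $12$ apart.}
\end{equation}
All elements then have diameter at most $2$. The letter $C$ denotes constants that depend only on the shape of $\Omega$, not on its size, on the mesh, or on $p$. Put
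\[
\rho=L+20,\qquad \Omega_\xi=\{x\in\overline\Omega:|x-\xi|\le\rho\}\quad(\xi\in\overline\Omega).
\]
By convexity, the part of $\Omega$ within distance $1$ of $\xi$ contains a disk of radius $1/C$. Fix $u\in W^{2,p}(\Omega)$ that is not affine.

\begin{lem}\label{lem:local}
There are a positive function $m$ with $\|m\|_{0,p}\le C|u|_{2,p}$ and affine functions $\ell_\xi$, $\xi\in\overline\Omega$, such that
\begin{gather}
|m-m(\xi)|\le m(\xi)/100\quad\text{and}\quad|u-\ell_\xi|\le m(\xi)/2\quad\text{on }\Omega_\xi,\label{loc1}\\
|\nabla\ell_\xi-\nabla\ell_\eta|\le Cm(\xi)\ \text{ if }|\xi-\eta|\le\rho-1,\qquad
|u-\ell_\xi|_{1,p,\Omega_\xi}\le C|u|_{2,p,\Omega_\xi}.\label{loc2}
\end{gather}
If $u=0$ on $\partial\Omega$, then $\ell_\xi$ vanishes on every side at distance at most $6$ from $\xi$.
\end{lem}

\begin{proof}
Let $\mu(\xi)=|u|_{2,1,\Omega_\xi}$. In two dimensions, an averaged Taylor polynomial $\ell_\xi$ satisfies $|u-\ell_\xi|\le C\mu(\xi)$ on $\Omega_\xi$ \cite[Proposition 4.3.2]{BS}.

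Suppose $u=0$ on $\partial\Omega$. A side within distance $6$ of $\xi$ contains a unit segment in $\Omega_\xi$, on which $|\ell_\xi|\le C\mu(\xi)$. If there is one such side, subtract from $\ell_\xi$ its composition with the orthogonal projection onto the line of that side. If there are several, they are adjacent and hence not parallel. Then $|\ell_\xi|\le C\mu(\xi)$ on $\Omega_\xi$, and we replace $\ell_\xi$ by zero. In all cases we have $|u-\ell_\xi|\le C_1\mu(\xi)$ on $\Omega_\xi$.

Define $\varepsilon$ by $e^{\varepsilon\rho}=1.01$, and set
\[
m(x)=4C_1\int_\Omega e^{-\varepsilon|x-y|}\,\|\nabla^2u(y)\|_2\,\ud y .
\]
This gives (\ref{loc1}), and Young's inequality bounds $\|m\|_{0,p}$. If $|\xi-\eta|\le\rho-1$, then $|\ell_\xi-\ell_\eta|\le2m(\xi)$ on a disk of radius $1/C$, which gives the first part of (\ref{loc2}). By the divergence theorem, the mean of $\nabla(u-\ell_\xi)$ over $\Omega_\xi$ has length at most $C\mu(\xi)$. Poincar\'e's inequality on convex sets \cite[(7.45)]{GT} then gives the second part.
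\end{proof}

Every vertex $P_i$ other than a corner lies in the convex hull of its neighbors. Choose $\lambda_{ij}\ge0$, supported on the neighbors $P_j\ne P_i$, such that
\[
\sum_j\lambda_{ij}=1,\qquad\sum_j\lambda_{ij}P_j=P_i .
\]
For $P_i\in\partial\Omega$ we use only its two neighbors along the side. The functional
\[
\Delta_iw=w(P_i)-\sum_j\lambda_{ij}w(P_j)
\]
vanishes on affine functions. We shall approximate the two functions $F_s=su+m\theta$, $s=0,1$, and take the difference.

\begin{lem}\label{lem:obstacle}
There are $w_0,w_1\in S^h$ with the following properties for $s=0,1$.
\begin{enumerate}
\item[(i)] $|w_s-F_s|\le3m$ at all vertices.
\item[(ii)] If $P_i$ is not a corner and $\pm\Delta_iw_s>0$, then, on all elements containing $P_i$,
\[
\pm\big[w_s(x)-w_s(P_i)-s\nabla\ell_{P_i}\cdot(x-P_i)\big]\ge-Cm(P_i)\,|x-P_i| .
\]
\item[(iii)] If $u=0$ on $\partial\Omega$, then $w_0=w_1$ on $\partial\Omega$.
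\end{enumerate}
\end{lem}

\begin{proof}
Let $v$ attain the minimum in (\ref{Rq}), so that $v-q$ is $1$-Lipschitz. For a vertex $\xi$ put
\[
b_\xi(x)=v(x)-v(\xi)-\xi\cdot(x-\xi)+2\in S^h .
\]
With $r=|x-\xi|$ we have
\[
b_\xi(\xi)=2,\qquad b_\xi\ge\tfrac12r^2-r+2\ge1+\tfrac14r^2,\qquad|\nabla b_\xi|\le r+1 .
\]
Let $Q_\xi=s\ell_\xi+m(\xi)\theta(\xi)$. By (\ref{loc1}), for $r\le6$,
\[
|F_s-Q_\xi|\le\left(\tfrac12+\tfrac{30}{100}+\tfrac6{40}\right)m(\xi)\le m(\xi).
\]
Hence the functions $\psi_\xi^\pm=Q_\xi\pm m(\xi)b_\xi\in S^h$ satisfy
\begin{equation}\label{barrier}
\pm(\psi^\pm_\xi-F_s)\ge\tfrac14m(\xi)r^2\ \text{ for }r\le6,\qquad|\psi_\xi^\pm(\xi)-F_s(\xi)|\le3m(\xi).
\end{equation}
With $\xi$ running over the vertices such that $|\xi-P_i|\le6$, define the obstacles
\[
\underline w_i=\max_\xi\psi_\xi^-(P_i),\qquad\overline w_i=\min_\xi\psi_\xi^+(P_i).
\]
By (\ref{barrier}), $F_s-3m\le\underline w_i\le F_s\le\overline w_i\le F_s+3m$ at $P_i$. Since $4m(\xi)>3m(P_i)$, the maximum and the minimum can be attained only when $|\xi-P_i|<4$.

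Start from the nodal values $\underline w_i$, keep the values at the corners fixed, and at all other vertices iterate
\[
w(P_i)\ \leftarrow\ \min\Big\{\overline w_i,\ \max\Big\{\underline w_i,\ \sum_j\lambda_{ij}w(P_j)\Big\}\Big\}.
\]
The map preserves order, so the iterates increase to a fixed point $w_s$ between the obstacles. This proves (i). The iterates on $\partial\Omega$ depend only on the obstacles on $\partial\Omega$. If $u=0$ there, these obstacles do not depend on $s$, by the last statement of Lemma~\ref{lem:local}. This proves (iii).

If $\Delta_iw_s>0$, the fixed point equation forces $w_s(P_i)=\underline w_i=\psi^-_\xi(P_i)$ for some $\xi$ with $|\xi-P_i|<4$. Every neighbor $P_j$ is within distance $6$ of $\xi$, so $w_s(P_j)\ge\underline w_j\ge\psi_\xi^-(P_j)$. Both functions belong to $S^h$. Thus $w_s\ge\psi^-_\xi$ on the elements containing $P_i$, with equality at $P_i$. On these elements $|\nabla\psi_\xi^--s\nabla\ell_{P_i}|\le Cm(P_i)$ by (\ref{loc2}) and the bound on $\nabla b_\xi$. This gives (ii) for the upper sign. The lower sign is treated with $\psi^+_\xi$.
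\end{proof}

\begin{lem}\label{lem:point}
Let $w=w_1-w_0$. At every interior point $o$ of an element,
\[
|w(o)-u(o)|\le9m(o),\qquad|\nabla w(o)-\nabla\ell_o|\le Cm(o).
\]
\end{lem}

\begin{proof}
Fix $s$, let $z=(w_s-s\ell_o)/m(o)$, and let $B$ be the disk of Lemma~\ref{lem:saddle}. At the vertices in $\Omega_o$, Lemma~\ref{lem:obstacle}(i) and (\ref{loc1}) give $|z-\theta|\le3.03+0.5+0.3$. The function $\theta$ varies by at most $0.05$ on an element. Therefore
\begin{equation}\label{z1}
|z-\theta|\le4\quad\text{at all points of $\overline\Omega$ within distance $L+3$ of }o .
\end{equation}
By Lemma~\ref{lem:obstacle}(ii) and (\ref{loc2}), there is $C_2\ge68$ such that, for the vertices $P_i$ in this set other than corners,
\begin{equation}\label{z2}
\pm\Delta_iz>0\quad\Longrightarrow\quad\pm\big(z(x)-z(P_i)\big)\ge-C_2|x-P_i|\ \text{ for $x\in\overline\Omega$ near }P_i .
\end{equation}

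We next show that the slope of $z$ along a boundary edge meeting $B$ is at most $C_2$. Let $J$ be the largest segment of the side that contains the edge and on which $z$ is affine. If $|J|\ge1$, the slope is at most $68$ by (\ref{z1}). Otherwise $J$ is not the whole side, so one of its endpoints is a vertex $P_i$ that is not a corner and has $\Delta_iz\ne0$. Say $\Delta_iz>0$. The derivatives of $z$ in the two directions leaving $P_i$ along the side have a negative sum, and each is at least $-C_2$ by (\ref{z2}). Both are therefore at most $C_2$ in modulus.

Let $\Pi$ be the nearest point projection onto $\overline\Omega$. It is $1$-Lipschitz and maps $B$ into $B$. Define on $B$
\[
\tilde z=\theta+(z-\theta)\circ\Pi .
\]
Then $\tilde z=z$ on $B\cap\overline\Omega$ and $|\tilde z-\theta|\le4$. By the slope bound just proved, $\tilde z$ is $(C_2+1)$-Lipschitz along every segment in $B\setminus\Omega$.

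Suppose $\ell$ is affine and $\tilde z-\ell$ has a strict local maximum at an interior point $x$ of $B$. Let $\alpha_\Omega<\pi$ be the largest angle of $\Omega$. There are three cases.
\begin{itemize}
\item The point $x$ is outside $\overline\Omega$ or is a corner. Some segment starting at $x$ avoids $\Omega$ and makes an angle of at most $\alpha_\Omega/2$ with $-\nabla\ell$. Hence $|\nabla\ell|\cos(\alpha_\Omega/2)\le C_2+1$.
\item The point $x$ is in $\overline\Omega$ and is not a vertex. Then $z-\ell$ is affine on an open segment through $x$, so the maximum cannot be strict.
\item The point $x=P_i$ is a vertex other than a corner. Then $z-\ell$ is smaller at all neighbors of $P_i$, so $\Delta_iz>0$. By (\ref{z2}), $\tilde z(y)-\tilde z(P_i)\ge-(C_2+1)|y-P_i|$ for all $y\in\mathbb R^2$ near $P_i$. Hence $|\nabla\ell|\le C_2+1$.
\end{itemize}
Strict minima are handled in the same way. Lemma~\ref{lem:saddle} applies to $\tilde z$ with $\Lambda=(C_2+1)/\cos(\alpha_\Omega/2)$ and gives
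\[
|\nabla w_s(o)-s\nabla\ell_o|\le Cm(o),\qquad s=0,1.
\]
The gradient estimate follows by subtraction. From (\ref{z1}) for $s=0,1$ we get $|w(o)-\ell_o(o)|\le8m(o)$, and (\ref{loc1}) gives the other estimate.
\end{proof}

\subsection{The approximation error}

\begin{thm}\label{thm:main}
Let $\Omega$ be a convex polygon. There is a constant $C$, depending only on the shape of $\Omega$, with the following property. For every conforming triangulation, every $1\le p\le\infty$, and every $u\in W^{2,p}(\Omega)$, there is $w\in S^h$ such that
\begin{equation}\label{main}
\|u-w\|_{0,p}+R_h\,|u-w|_{1,p}\le C\,R_h^2\,|u|_{2,p}.
\end{equation}
If $u=0$ on $\partial\Omega$, then $w$ can be chosen in $U^h$.
\end{thm}

\begin{proof}
The statement is invariant under dilations, so let $R_h=1$. We may assume that $u$ is not affine. If (\ref{norm}) fails, the diameter of $\Omega$ is at most $C$. Then, as in the proof of Lemma~\ref{lem:local}, a single affine function satisfies (\ref{main}), and it can be taken to be zero if $u=0$ on $\partial\Omega$.

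If (\ref{norm}) holds, take $w=w_1-w_0$. Lemma~\ref{lem:obstacle}(iii) gives the boundary condition, and Lemma~\ref{lem:point} gives $\|u-w\|_{0,p}\le9\|m\|_{0,p}$. Choose a maximal $1$-separated set of points $\xi\in\overline\Omega$. The sets $E_\xi=\{x\in\Omega:|x-\xi|\le1\}$ cover $\Omega$, and the sets $\Omega_\xi$ have bounded overlap. By Lemma~\ref{lem:point} and (\ref{loc2}),
\[
|u-w|_{1,p,E_\xi}\le|u-\ell_\xi|_{1,p,E_\xi}+|\ell_\xi-w|_{1,p,E_\xi}
\le C|u|_{2,p,\Omega_\xi}+C\|m\|_{0,p,E_\xi}.
\]
Taking the $\ell^p$ norm over $\xi$ and using $\|m\|_{0,p}\le C|u|_{2,p}$ completes the proof.
\end{proof}

Let $\mathcal D$ be the set of smooth, symmetric, positive definite matrix fields on $\overline\Omega$ normalized by $\int_\Omega\|\uD\|_2\,\ud x=1$. Write $\|u\|_{\uD}=a(u,u)^{1/2}$.

\begin{thm}\label{thm:iff}
For every conforming triangulation of a convex polygon,
\begin{align}
R_h&\le\sup_{|u|_{2,\infty}\le1}\ \min_{w\in S^h}|u-w|_{1,\infty}\le CR_h,\label{iff1}\\
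R_h&\le\sup_{\uD\in\mathcal D}\ \sup_{|u|_{2,\infty}\le1}\ \min_{w\in S^h}\|u-w\|_{\uD}\le CR_h,\label{iff2}
\end{align}
with $C$ as in Theorem~\ref{thm:main}. Thus, along any sequence of meshes, either error tends to zero if and only if $R_h\to0$, and it is $O(h^\alpha)$ if and only if $R_h=O(h^\alpha)$.
\end{thm}

\begin{proof}
The upper bounds follow from Theorem~\ref{thm:main} and $\|\cdot\|_{\uD}\le|\cdot|_{1,\infty}$. For the lower bounds take $u=q$. The one in (\ref{iff1}) is (\ref{Rq}).

The number $R_h^2$ is the minimum over $v\in S^h$ of the largest of the convex functions $|\nabla v|_K-P|^2$, where $P$ is a vertex of $K\in\Th$. By Lagrange duality there are $\pi_{K,P}\ge0$ with sum $1$ such that
\[
\sum_{K,P}\pi_{K,P}\,\big|\nabla v|_K-P\big|^2\ge R_h^2\qquad\text{for all }v\in S^h .
\]
For small $\varepsilon>0$, let $\eta_{K,P}$ be a smooth probability density supported in $K$ within distance $\varepsilon$ of $P$. Then
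\[
\uD=\Big(\frac{\varepsilon}{|\Omega|}+(1-\varepsilon)\sum_{K,P}\pi_{K,P}\,\eta_{K,P}\Big)I\in\mathcal D .
\]
Minkowski's inequality gives $\|q-v\|_{\uD}\ge(1-\varepsilon)^{1/2}(R_h-\varepsilon)$ for all $v\in S^h$. Now let $\varepsilon\to0$.
\end{proof}

The minimum in (\ref{iff2}) is the Galerkin error for the Neumann problem. The lower bound applies to any method with trial functions in $S^h$, however it treats the boundary data of $q$. If only solutions with zero boundary values are admitted, necessity holds in the interior: taking $u=\chi q$ with a cutoff $\chi$ bounds the dual radius of the part of the mesh where $\chi=1$.

\section{Convergence and conditioning of the finite volume element method}
\label{sec:cond}

In this section we apply Theorem~\ref{thm:main} to the scheme (\ref{fvem}). Let $\lambda_k$ be the eigenvalues of the operator in (\ref{bvp}), and let $\lambda_k^h$ be those of $A_{FV}\boldsymbol u=\lambda M\boldsymbol u$, both in increasing order.

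\begin{thm}\label{thm:conv}
Let $\Omega$ be a convex polygon and let $\uD$ be Lipschitz. On every conforming triangulation,
\[
|u-u^h|_{1,2}\le CR_h\|f\|_{L^2},\qquad\|u-u^h\|_{0,2}\le CR_h^2\|f\|_{H^1},\qquad
\Big|\frac1{\lambda_k}-\frac1{\lambda_k^h}\Big|\le CR_h^2
\]
for $1\le k\le\dim U^h$, where $C$ depends only on $\Omega$ and $\uD$.
\end{thm}

\begin{proof}
Let $Tf=u$, and let $T_hf\in U^h$ be the finite element solution. We have $|Tf|_{2,2}\le C\|f\|_{L^2}$ \cite[Theorem 3.2.1.2]{Gr}. Theorem~\ref{thm:main}, C\'ea's lemma, and the Aubin--Nitsche argument give
\begin{equation}\label{fe}
\|(T-T_h)f\|_{0,2}+R_h|(T-T_h)f|_{1,2}\le CR_h^2\|f\|_{L^2}.
\end{equation}
For $v\in U^h$ we have $a(T_hf-u^h,v)=(f,v-\Pi_h^*v)$. By (\ref{orth}), this is at most $h\|f\|_{L^2}|v|_{1,2}$. It is also at most $h^2|f|_{1,2}|v|_{1,2}$, as one sees by subtracting the element means of $f$ and using the Poincar\'e constant $h/\pi$ of convex sets \cite{PW}. Taking $v=T_hf-u^h$ and using $h\le2R_h$ and Friedrichs' inequality, we get the two error estimates.

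The operators $T$ and $T_h$ are compact and self-adjoint on $L^2$. By (\ref{fe}), their $k$-th eigenvalues differ by at most $CR_h^2$. Again by (\ref{orth}), $|(v,v)-(v,\Pi_h^*v)|\le h^2a(v,v)/\underline d$. The min-max principle shows that $1/\lambda_k^h$ is within $h^2/\underline d$ of the $k$-th eigenvalue of $T_h$.
\end{proof}

Let $F_K'$ be the Jacobian matrix of the affine map from an equilateral reference triangle of unit area onto $K$. For a set $E\subset\overline\Omega$ define
\[
\Sigma(E)=\sum_{K\subset E}|K|\,\big\|(F_K')^{-1}\uD_K(F_K')^{-T}\big\|_2 .
\]
With Jacobi scaling, the condition number of $A_{FV}$ is at most $C\Sigma(\overline\Omega)/\underline d$ times a logarithmic factor \cite{KHX,WHL}. The following is a converse.

\begin{thm}\label{thm:cond}
Let $E$ be a compact subset of the convex polygon $\Omega$. There are $c,R_0>0$, depending only on $E$ and $\Omega$, such that
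\[
\kappa(S^{-1}A_{FV}S^{-1})\ge c\,\Sigma(E)/\overline d
\]
for every mesh with $R_h\le R_0$ and every positive diagonal matrix $S$.
\end{thm}

\begin{proof}
Apply Theorem~\ref{thm:main} with $p=\infty$ to a function in $C_0^\infty(\Omega)$ that equals $2$ on $E$. For small $R_0$ we get $w\in U^h$ with $w\ge1$ on $E$ and $a(w,w)\le C\overline d$. Let $S=\operatorname{diag}(s_j)$, and let $\lambda_{\min}$ and $\lambda_{\max}$ be the extreme eigenvalues of the scaled matrix. Since $\lambda_{\max}\ge a_{jj}/s_j^2$,
\[
C\overline d\ge a(w,w)\ge\lambda_{\min}\sum_js_j^2w(P_j)^2\ge\frac{\lambda_{\min}}{\lambda_{\max}}\sum_{P_j\in E}a_{jj}.
\]
The last sum is at least the sum of the traces of the element matrices for $K\subset E$. Each such trace is a fixed positive multiple of $|K|\operatorname{tr}\big((F_K')^{-1}\uD_K(F_K')^{-T}\big)$, because the reference triangle is equilateral. The trace of a positive definite matrix is at least its norm.
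\end{proof}

Thus the known upper bound is sharp on every mesh with a small dual radius, apart from its logarithm, the ratio $\overline d/\underline d$, and the elements near the boundary.

\section{Examples}
\label{sec:ex}

The following analytical examples show the scope of the results and their limits.

\begin{exam}
Let $\Th$ be a weighted Delaunay triangulation with weights $|\gamma_j|\le h^2$. This means that the function $v\in S^h$ with $v(P_j)=(|P_j|^2-\gamma_j)/2$ is convex. We have $|v-q|\le h^2$. If $x\in K$ is at distance at least $h$ from $\partial\Omega$ and $e$ is a unit vector, then
\[
h\,c_K\cdot e\le v(x+he)-v(x)\le h\,x\cdot e+\tfrac52h^2 ,
\]
so $|c_K-x|\le5h/2$. Hence $R_h=O(h)$, provided that the elements within distance $h$ of the boundary also lie within $O(h)$ of their weighted circumcenters. Theorem~\ref{thm:conv} then gives the optimal orders, with no further restriction on the number, flatness, or arrangement of the flat triangles.\qed
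\end{exam}

\begin{exam}\label{ex:band}
Let a mesh of the unit square contain the band of $2n-1$ triangles with vertices $(j/n,\frac12)$ and $((j+\frac12)/n,\frac12+H)$, as in \cite{BA,Ku,Os}. Consecutive triangles share an edge of direction $(1/(2n),\pm H)$. In an optimal dual their points $c_K$ are at most $2R_h$ apart. By orthogonality, the first coordinates of these points differ by at most $4nHR_h$. Summing along the band gives $1-2R_h\le8n^2HR_h$, that is,
\[
R_h\ge\frac1{2+8n^2H}.
\]
Take $H=n^{-3}$ and fill the rest of the square with right triangles of diameter $O(1/n)$. Then $R_h\ge1/10$. For smooth $u$, the gradient error of the interpolant is $O(n)$ on the band, which has area $O(n^{-3})$, and $O(1/n)$ elsewhere. The $H^1$ error is therefore $O(n^{-1/2})$. So $R_h\to0$ is not necessary for $H^1$ convergence with the fixed coefficient $\uD=I$.\qed
\end{exam}

\begin{exam}
In three dimensions define $R_h$ by (\ref{Rq}). Divide the unit cube into $n^3$ cubes and each of these into six pyramids with apex at its center. Cut each square face along a diagonal, which splits each pyramid into two tetrahedra. The five vertices of a pyramid lie on a sphere. Hence the interpolant of $q$ is affine on every pyramid, and its gradient error is $O(1/n)$.

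Now consider a pyramid whose base $P_1P_2P_3P_4$, with diagonal $P_1P_3$, lies in $\{x_3=0\}$. Remesh it as the cone over its six boundary triangles from an interior point $P'$ with $|P'-P_2|\le n^{-3}$. Do this for all $n^2$ such pyramids. The mesh is conforming, and $S^h$ still contains the above interpolant, so $R_h=O(1/n)$.

The midpoints of the edges $P'P_4$ and $P_1P_3$ are at most $n^{-3}/2$ apart. Thus, for $w\in S^h$,
\[
|w(P_1)-w(P_2)+w(P_3)-w(P_4)|\le2n^{-3}|w|_{1,\infty}.
\]
This is the sliver constraint described in \cite{QLMKR}. Summing over the squares shows that the mixed difference of $w$ at the four corners of the bottom face is at most $2|w|_{1,\infty}/n$. For $u=x_1x_2$ that difference is $1$. With $e=|u-w|_{1,\infty}$ we get $1\le2e+2(e+\sqrt2)/n$, so $e\ge1/2-O(1/n)$. Theorem~\ref{thm:main} is therefore false in three dimensions.\qed
\end{exam}

\section{Conclusions}
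\label{sec:concl}

We have shown that, on a convex polygon, the approximation error of linear elements in $W^{1,\infty}$ is determined up to a constant by the radius of the smallest orthogonal dual mesh (Theorem~\ref{thm:iff}). The same radius determines the worst energy error over normalized diffusion coefficients, and it bounds the error in every $W^{1,p}$ (Theorem~\ref{thm:main}). For FVEM with an element-averaged Lipschitz diffusion matrix, a small dual radius makes the discrete solutions and the low eigenvalues close to the continuous ones (Theorem~\ref{thm:conv}). It also implies that no diagonal scaling removes the effect of interior mesh nonuniformity in the metric $\uD^{-1}$ (Theorem~\ref{thm:cond}).

The constants produced by the proof are very large, and nonconvex domains have not been treated. For the Poisson equation alone, the natural candidate for a necessary and sufficient condition is that the mean square radius $\min_{v\in S^h}|q-v|_{1,2}$ tends to zero. We have not been able to decide whether it is sufficient.

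\section*{Appendix A: The oscillation property of $\theta$}

Consider a segment of length $L=2\cdot10^5$ with unit direction $(e_1,e_2)$.

Suppose $|e_2|\ge1/10$. The phase $x_2/1000$ changes by at least $20>4\pi$ along the segment. The segment therefore contains three consecutive extrema of $20\cos(x_2/1000)$, with the middle one of either prescribed type. At the maxima $\theta\ge10$, and at the minima $\theta\le-10$. This gives (\ref{osc}).

Suppose $|e_2|<1/10$, so that $|e_1|>0.99$. We use three consecutive extrema of $10\cos(x_1/1000)$ instead. Between two neighboring extrema this term changes by $20$, while the other term changes by at most $20\pi|e_2/e_1|<7$. This again gives (\ref{osc}).

\begin{thebibliography}{99}
\bibitem{BA} I. Babu\v{s}ka and A. K. Aziz, On the angle condition in the finite element method, \emph{SIAM J. Numer. Anal.} 13 (1976), 214--226.
\bibitem{BS} S. C. Brenner and L. R. Scott, \emph{The Mathematical Theory of Finite Element Methods}, 3rd ed., Springer, 2008.
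\bibitem{DLL} M. Duprez, V. Lleras, and A. Lozinski, Finite element method with local damage of the mesh, \emph{ESAIM Math. Model. Numer. Anal.} 53 (2019), 1871--1891.
\bibitem{Fl} M. S. Floater, One-to-one piecewise linear mappings over triangulations, \emph{Math. Comp.} 72 (2003), 685--696.
\bibitem{GT} D. Gilbarg and N. S. Trudinger, \emph{Elliptic Partial Differential Equations of Second Order}, Springer, 2001.
\bibitem{Gl} D. Glickenstein, Geometric triangulations and discrete Laplacians on manifolds, arXiv:math/0508188.
\bibitem{Gr} P. Grisvard, \emph{Elliptic Problems in Nonsmooth Domains}, Pitman, 1985.
\bibitem{HKK} A. Hannukainen, S. Korotov, and M. K\v{r}\'{\i}\v{z}ek, The maximum angle condition is not necessary for convergence of the finite element method, \emph{Numer. Math.} 120 (2012), 79--88.
\bibitem{Ja} P. Jamet, Estimations d'erreur pour des \'el\'ements finis droits presque d\'eg\'en\'er\'es, \emph{RAIRO Anal. Num\'er.} 10 (1976), 43--60.
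\bibitem{KHX} L. Kamenski, W. Huang, and H. Xu, Conditioning of finite element equations with arbitrary anisotropic meshes, \emph{Math. Comp.} 83 (2014), 2187--2211.
\bibitem{KT} K. Kobayashi and T. Tsuchiya, A Babu\v{s}ka--Aziz type proof of the circumradius condition, \emph{Jpn. J. Ind. Appl. Math.} 31 (2014), 193--210.
\bibitem{Ko} P. P. Korovkin, \emph{Linear Operators and Approximation Theory}, Hindustan, 1960.
\bibitem{Ku} V. Ku\v{c}era, On necessary and sufficient conditions for finite element convergence, arXiv:1601.02942.
\bibitem{Ma} J. C. Maxwell, On reciprocal figures and diagrams of forces, \emph{Philos. Mag.} 27 (1864), 250--261.
\bibitem{MMGD} P. Mullen, P. Memari, F. de Goes, and M. Desbrun, HOT: Hodge-optimized triangulations, \emph{ACM Trans. Graph.} 30 (2011), article 103.
\bibitem{vN} J. von Neumann, \"Uber einen Hilfssatz der Variationsrechnung, \emph{Abh. Math. Sem. Univ. Hamburg} 8 (1931), 28--31.
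\bibitem{Os} P. Oswald, Divergence of FEM: Babu\v{s}ka--Aziz triangulations revisited, \emph{Appl. Math.} 60 (2015), 473--484.
\bibitem{PW} L. E. Payne and H. F. Weinberger, An optimal Poincar\'e inequality for convex domains, \emph{Arch. Rational Mech. Anal.} 5 (1960), 286--292.
\bibitem{QLMKR} A. Quiriny, J. Lambrechts, N. Mo\"es, V. Ku\v{c}era, and J.-F. Remacle, Taming slivers: a robust TFEM framework for reliable computations on degenerate tetrahedral meshes, arXiv:2606.14301.
\bibitem{Ra} T. Rad\'o, Geometrische Betrachtungen \"uber zweidimensionale regul\"are Variationsprobleme, \emph{Acta Sci. Math. (Szeged)} 2 (1926), 228--253.
\bibitem{Tu} W. T. Tutte, How to draw a graph, \emph{Proc. London Math. Soc.} 13 (1963), 743--767.
\bibitem{WHL} X. Wang, W. Huang, and Y. Li, Conditioning of finite volume element method for diffusion problems with general simplicial meshes, arXiv:1802.01416.
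\bibitem{Zl} M. Zl\'amal, On the finite element method, \emph{Numer. Math.} 12 (1968), 394--409.
\end{thebibliography}

\end{document}
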